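# SVRG meets Entrywise Sampling: Mixture Maximum Likelihood in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating mixture weights, reconstructing an emission image and choosing a log-optimal portfolio all require minimizing $-\frac1n\sum_i\log\langle a_i,x\rangle$ over the $d$-dimensional simplex. If the data matrix has $N$ nonzero entries, the EM algorithm reaches error $\epsilon$ in $\tilde O(N/\epsilon)$ time. We give a variance-reduced method that takes $\tilde O(N+(n+d)/\epsilon)$ time on every nonnegative matrix, with no dependence on the magnitudes of its entries. For dense problems with $d\ge n$, it finds a point whose total log-likelihood is within $1$ of the maximum in $\tilde O(nd)$ time, which is optimal up to logarithms. The method samples single entries of the matrix and maintains noisy estimates of the $n$ likelihoods. Extending the self-bounding argument behind AdaSVRG, we bound the gradient noise, the movement of the iterates and the error of these estimates by the very quantity that the method is decreasing.

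## 1 Introduction

The logarithmic loss on the simplex is the objective of maximum-likelihood estimation for mixture weights (Koenker and Mizera, 2014), emission tomography (Shepp and Vardi, 1982) and portfolio selection (Cover, 1984). It is convex, but neither Lipschitz nor smooth. The classical solver is EM, which needs $O(\log d/\epsilon)$ passes over the $n\times d$ data matrix to reach error $\epsilon$ (Lin et al., 2021; Zhao, 2023; see also Chu and Li, 2026).

The accuracy of interest is often $\epsilon\approx1/n$. At this accuracy the likelihood, or the investor's final wealth, is within a constant factor of its maximum. Statistical guarantees for nonparametric maximum likelihood require this accuracy up to logarithms (Jiang and Zhang, 2009). The dimension is also large in this application, since one common choice is to use one candidate component per observation (Lashkari and Golland, 2007). The input then has $n^2$ entries, while the bound for EM is $\tilde O(n^3)$.

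Several works try to avoid full passes. Stochastic dual averaging takes $\tilde O(d^2/\epsilon^2)$ time (Tsai et al., 2024). Bregman variance reduction (VR) has been analyzed under extra regularity assumptions, such as a gain function for the mirror map (Dragomir et al., 2021) or a finite relative-smoothness constant (Jin et al., 2026). Tsai et al. (2024, Section 7) leave the design of VR methods for this loss open. We address this problem on the simplex in a strong form: *can the likelihood be maximized to accuracy $1/n$ in about the time needed to read the matrix?* We show that it can, for all dense square or wide matrices.

| Method | Time, up to logarithms | Dense, $d=n$, $\epsilon=1/n$ |
|---|---|---|
| Bregman gradient (Bauschke et al., 2017) | $Nd/\epsilon$ | $n^4$ |
| Stochastic dual averaging (Tsai et al., 2024) | $d^2/\epsilon^2$ | $n^4$ |
| EM | $N/\epsilon$ | $n^3$ |
| Interior point with fast matrix multiplication (Lee et al., 2019) | $(n+d)^{2.38}$ | $n^{2.38}$ |
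| **Theorem 1** | $N+(n+d)/\epsilon$ | $n^2$ |

Even an accelerated method making $O(1/\sqrt\epsilon)$ passes would take $n^{2.5}$ time in the last column.

### 1.1 Background and Contributions

**Self-bounding without smoothness**: AdaSVRG (Dubois-Taine et al., 2021) runs an online learner in the inner-loop of SVRG (Johnson and Zhang, 2013); see also Cutkosky and Busa-Fekete (2018). The learner's regret depends on the second moments of the gradient estimates. These are bounded by the suboptimality, which gives an inequality with the suboptimality on both sides. Doubling the inner-loop length then yields a $1/\epsilon$ rate with logarithmically many full gradients. In Section 3, we carry this argument to the logarithmic loss. The learner is exponentiated gradient (Helmbold et al., 1997), and each step draws one entry per column. We query the midpoint between the iterate and the snapshot, following the negative momentum of Allen-Zhu (2017).

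**Tracking the likelihoods**: A sampled entry is useful only if the likelihood of its row is known, and computing $d$ likelihoods can cost $d^2$ operations. In Section 4, we maintain all $n$ likelihoods in $\tilde O(n+d)$ amortized time per step. Randomized tracking of matrix-vector products appears in Koufogiannakis and Young (2014). Sampling from differences of iterates is due to Carmon et al. (2019, 2020), who solve matrix games with bounded entries in $\tilde O(N+\sqrt{N(n+d)}/\epsilon)$ time. Dyadic and nested estimators appear in Dwork et al. (2010), Zhou et al. (2018) and Asi et al. (2021). Our new step is to show that the movement of the iterates is self-bounded at every time scale (Lemma 2). The tracking error can therefore be absorbed in the same way as the gradient noise.

**Nearly linear time**: These ingredients give the $\tilde O(N+(n+d)/\epsilon)$ bound (Theorem 1). Together with a simple lower bound (Proposition 1), it shows that the worst-case complexity at $\epsilon=1/n$ is $\tilde\Theta(nd)$ whenever $d\ge n$.

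## 2 Problem setup

Let $d\ge2$, and let $a_1,\dots,a_n\in[0,\infty)^d$ be the rows of a matrix with $N$ nonzero entries and no zero row or column. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$ and $X$ for the probability simplex. The problem is
$$f^*=\min_{x\in X}f(x),\qquad f(x)=-\operatorname{avg}_i\log\langle a_i,x\rangle .$$
Arithmetic operations, $\exp$, $\log$ and uniform random numbers have unit cost.

Let $\Delta(x)=f(x)-f^*$ and $R(x)=-\nabla f(x)=\operatorname{avg}_i a_i/\langle a_i,x\rangle$. Note that $\langle R(x),x\rangle=1$. With $\ell(s)=s-1-\log s\ge0$, the Bregman divergence of $f$ is
$$D(u,w)=\Delta(u)-\Delta(w)+\langle R(w),u\rangle-1=\operatorname{avg}_i\ell\!\left(\frac{\langle a_i,u\rangle}{\langle a_i,w\rangle}\right).\tag{1}$$

A snapshot $w$ with small $\Delta(w)$ can still be a poor control variate, because it may badly underestimate a few likelihoods. We therefore measure a positive $w\in X$ by
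$$\Gamma(w)=\sup_{u\in X,\ f(u)<\infty}\big\{\langle R(w),u\rangle-1-\Delta(u)\big\},\qquad \Phi(w)=\Gamma(w)+\tfrac45\Delta(w),\qquad G(w)=\max_jR_j(w).$$
The function $\Gamma$ is a smoothed duality gap (cf. Tran-Dinh et al., 2018) in which the objective itself does the smoothing. Equation (1) gives
$$D(u,w)\le\Gamma(w)+2\Delta(u),\qquad \Delta(w)\le\Gamma(w)\le G(w)-1,\tag{2}$$
where $\Delta(w)\le\Gamma(w)$ follows by taking $u$ optimal. The algorithm never computes $\Gamma$.

The following proposition, proved in Appendix G, shows that reading the matrix is unavoidable.

**Proposition 1.** *Let $d\ge193$. Suppose a randomized algorithm returns $x$ with $\Delta(x)\le1/n$ with probability at least $2/3$ on every positive $n\times d$ matrix. Then it reads at least $n(d-1)/6$ entries in the worst case.*

## 3 Entrywise SVRG

We fix the constants $\gamma=2^{-16}$ and $\theta=1/320$, which we have not optimized. For a snapshot $w$, define
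$$B_{ij}=\frac{a_{ij}}{\langle a_i,w\rangle},\qquad \rho=R(w),\qquad G=G(w),\qquad P_j(i)=\frac{B_{ij}}{n\rho_j}.$$
Each $P_j$ is a probability distribution on the rows. All of these objects can be built in $O(N)$ time, along with alias tables for sampling from each $P_j$ in constant time.

> **Algorithm 1: One outer-loop**
>
> **Input**: a positive snapshot $w\in X$ and an inner-loop length $m=2^L$.
>
> Compute $B,\rho,G$ and the $P_j$. Set $\eta=\gamma/G$ and $z_0=(1/d,\dots,1/d)$.
>
> For $t=0,\dots,m-1$:
> 1. Set $x_t=(w+z_t)/2$.
> 2. Obtain an estimate $\hat r_t$ of $r_t:=Bx_t$ from Algorithm 3.
> 3. For each $j$, draw a fresh $i\sim P_j$ and set $g_t(j)=\rho_j/\hat r_t(i)$.
> 4. Set $z_{t+1}(j)\propto z_t(j)\exp(\eta g_t(j))$, normalized to lie in $X$.
>
> Return $w^+=\frac1m\sum_{t<m}x_t$.

> **Algorithm 2: Multi-stage entrywise SVRG**
>
> 1. Starting from the uniform vector $x^0$, run the EM update $x^{t+1}_j=x^t_jR_j(x^t)$. Let $w$ be the average of $x^0,\dots,x^{T_0-1}$, where $T_0=\lceil\log_2d\rceil$.
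> 2. Let $m_0$ be the smallest power of two that is at least $8\log d/\gamma$. Let $I=\lceil\log_2(120/\epsilon)\rceil$.
> 3. For $q=1,\dots,I$, repeat three times: replace $w$ by the output of Algorithm 1 with $m=2^qm_0$.
> 4. Return $w$.

The estimator has the SVRG form $g_t(j)=\rho_j+\rho_j(1/\hat r_t(i)-1)$. Its correction term vanishes when the estimated likelihood agrees with that of the snapshot. Since $x_t\ge w/2$, we always have $r_t(i)\ge1/2$.

We first analyze one outer-loop for a fixed $w$. Define
$$Q_t=\Gamma(w)+\Delta(x_t)+D(w,x_t),\qquad \mathcal E_t=\operatorname{avg}_i\big(\hat r_t(i)-r_t(i)\big)^2,$$
and let $\bar Q=\frac1m\sum_t\mathbb E\,Q_t$ and $\bar{\mathcal E}=\frac1m\sum_t\mathbb E\,\mathcal E_t$. We need two properties of the estimates in step 2:
$$\hat r_t(i)\ge\frac12\quad\text{and}\quad\frac{1-\theta}{1+\theta}\le\frac{r_t(i)}{\hat r_t(i)}\le\frac{1+\theta}{1-\theta}\qquad\text{for all }t,i;\tag{T1}$$
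$$\bar{\mathcal E}\le\frac{2G}{m}+7\gamma\bar Q.\tag{T2}$$
The estimates may be biased, and their errors may be correlated with the iterates.

**Lemma 1 (Single outer-loop).** *If (T1) and (T2) hold and $m\ge8\log d/\gamma$, then*
$$\mathbb E\,\Phi(w^+)\le\frac23\Phi(w)+\frac{3G\log d}{\gamma m},\qquad \mathbb E\,G(w^+)\le3+\frac G2 .$$

The proof is in Appendix C. The second inequality keeps $G$ bounded in expectation, so no data-dependent constant enters the rate. Section 4 shows how to obtain (T1) and (T2) cheaply. This leads to the main result, proved in Appendix F.

**Theorem 1 (Multi-stage entrywise SVRG).** *For every instance and every $\epsilon\in(0,1]$, with probability at least $7/10$, Algorithm 2 returns $w$ with $f(w)-f^*\le\epsilon$ within time*
$$O\!\left(N\log\frac d\epsilon+\frac{\log d}{\epsilon}\Big(d+n\log^2\frac{nd}{\epsilon}\Big)\right).$$
*The success probability can be raised to $1-\delta$ at the cost of a factor $O(\log(2/\delta))$ in time.*

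The running time is thus nearly linear in the input for all $\epsilon\ge(n+d)/N$. Since $n+d\le2N$, it is never worse than the bound for EM by more than logarithmic factors.

## 4 Tracking the likelihoods in the inner-loop

In an outer-loop where $\bar Q$ and $1/m$ are of order $\epsilon$, property (T2) asks for a mean squared error of order $\epsilon$. Estimating $Bx_t$ from scratch to this accuracy takes about $1/\epsilon$ samples per row at every step. We reuse earlier estimates instead, which requires control of how far the iterates move.

### 4.1 Movement at every time scale

Let $h^2(z,z')=\sum_j(\sqrt{z_j}-\sqrt{z'_j})^2$. For $t\ge1$, let $k(t)$ be the largest power of two dividing $t$.

**Lemma 2 (Self-bounded movement).** *If (T1) holds, then for each $k\in\{1,2,4,\dots,m/2\}$,*
$$\sum_{1\le t<m:\ k(t)=k}\mathbb E\,h^2(z_{t-k},z_t)\le2+\eta m\,\big(13\,\bar Q+33\,\bar{\mathcal E}\big).$$

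The right-hand side does not depend on $k$. Applying the triangle inequality to single steps would lose a factor of $k$. The proof (Appendix D) avoids this loss by using an earlier iterate as the comparator in the regret bound, a device familiar from last-iterate analyses (Shamir and Zhang, 2013).

### 4.2 A dyadic tracker

For $v\in\mathbb R^d$ and $p\in(0,\infty)^d$, define a random vector $\mathrm{Est}(v,p)\in\mathbb R^n$ as follows. Start from zero. For each $j$, draw a $\mathrm{Poisson}(n\rho_jp_j)$ number of independent rows from $P_j$. For each draw $i$, add $v_j/p_j$ to coordinate $i$.

The pair $(i,j)$ is drawn $\mathrm{Poisson}(B_{ij}p_j)$ times, independently across pairs. Hence
$$\mathbb E\,\mathrm{Est}(v,p)=Bv,\qquad \operatorname{avg}_i\operatorname{Var}\big(\mathrm{Est}(v,p)_i\big)=\sum_j\frac{\rho_jv_j^2}{p_j},\tag{3}$$
and one call takes expected time $O(n+d+nG\|p\|_1)$.

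Let $T$ be the total number of inner steps in Algorithm 2, and set $M=6\theta^{-2}\log(20nT)$.

> **Algorithm 3: Likelihood estimate at step $t$**
>
> 1. If $t=0$, compute $y_0=Bz_0$ exactly. Otherwise, with $k=k(t)$, set
> $$y_t=y_{t-k}+\mathrm{Est}\big(z_t-z_{t-k},\ kL\,(z_t+z_{t-k})\big).$$
> 2. Set $\tilde r_t=\mathrm{Est}(x_t,Mx_t)$.
> 3. For each $i$, project $(1+y_t(i))/2$ onto the interval $\big[\frac{\tilde r_t(i)}{1+\theta},\frac{\tilde r_t(i)}{1-\theta}\big]$. Let $\hat r_t(i)$ be the larger of the result and $1/2$.

Step 1 is accurate on average over the rows. Step 2 gives a crude estimate that is accurate on every row with high probability.

For the analysis we use a *guarded* version of Algorithm 3, which projects each $\tilde r_t(i)$ onto $[(1-\theta)r_t(i),(1+\theta)r_t(i)]$ before step 3, at no cost in time. Appendix F shows that, with probability at least $9/10$, this projection is never active.

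**Lemma 3 (Tracking).** *The guarded version of Algorithm 3 satisfies (T1) and (T2). With it, Algorithm 1 takes expected time $O\big(N+m\,(d+nG(L^2+M))\big)$.*

The proof is in Appendix E. An increment spanning $k$ steps is estimated from $k$ times as many samples as a single step, and its noise is then reused $k$ times. These two factors cancel, leaving the sums bounded in Lemma 2.

## 5 Discussion

We have shown that the self-bounding argument of AdaSVRG controls more than the gradient noise. It also controls the movement of the iterates, and so allows a VR method to work with individual matrix entries. For the logarithmic loss on the simplex, this separates the size of the input from the target accuracy in the running time.

The result has limits. When $n\gg d$, the term $n/\epsilon$ is not nearly linear at $\epsilon=1/n$, and we do not know whether $\tilde O(N+d/\epsilon)$ time is possible. We do not treat unequally weighted observations or density matrices. The constants are large, and we have run no experiments.

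---

# Supplementary material

## Organization of the Appendix

Appendix A collects definitions and elementary inequalities. Appendix B proves the variance and regret bounds. Appendices C, D and E prove Lemmas 1, 2 and 3. Appendix F proves Theorem 1, and Appendix G proves Proposition 1.

## A Definitions and helper inequalities

In Appendices A–E the snapshot $w$ is fixed, and we write $\Gamma=\Gamma(w)$. Let $\mathbb E_t$ denote expectation conditional on everything generated before $g_t$, including $\hat r_t$. Define
$$\bar g_t=\mathbb E_tg_t,\qquad V_t(j)=\mathbb E_t\big(g_t(j)-\rho_j\big)^2,\qquad \mu_t=\langle\rho,x_t\rangle,\qquad v_t=\sum_jz_t(j)\big(g_t(j)-\mu_t\big)^2 .$$
For any vector $u$,
$$\langle\bar g_t,u\rangle=\operatorname{avg}_i\frac{(Bu)_i}{\hat r_t(i)},\qquad \langle R(x_t),u\rangle=\operatorname{avg}_i\frac{(Bu)_i}{r_t(i)}.\tag{4}$$

Under (T1), we have $g_t(j)\in[0,2\rho_j]$ and $\mu_t\in[0,G]$. Hence $V_t(j)\le G^2$ and $v_t\le4G^2$. The ratios $r_t(i)/\hat r_t(i)$ and $\hat r_t(i)/r_t(i)$ both lie in $[1-2\theta,\,1.01]$. Since $1/2\le r_t(i)\le nG$, the variables $Q_t$ and $\mathcal E_t$ are bounded.

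For $s>0$ we use four inequalities.

- **(F1)** $\ell(s)\le(s-1)^2/s$. Indeed, $\ell(s)+\ell(1/s)=(s-1)^2/s$.
- **(F2)** $\ell(s)\ge(s-1)^2/4$ if $s\le2$. Indeed, $\ell(s)=(s-1)^2\int_0^1\frac{\tau\,d\tau}{1+\tau(s-1)}$.
- **(F3)** $s\le2+2\ell(s)$. Indeed, $\log s\le s/2$.
- **(F4)** $\lambda(s-1)\le\ell(s)+\lambda^2$ for all $\lambda\le1/2$. Indeed, $\ell((1-\lambda)s)\ge0$ gives $\lambda(s-1)\le\ell(s)-\lambda-\log(1-\lambda)$, and $-\lambda-\log(1-\lambda)\le\lambda^2$ on this range.

We also use $e^s\le1+s+s^2$ for $|s|\le1$. Finally, $h$ is a metric on $X$, and
$$h^2(z,z')\le\min\{2,\mathrm{KL}(z\|z')\},\qquad \sum_j\frac{(z_j-z'_j)^2}{z_j+z'_j}\le2h^2(z,z').\tag{5}$$

## B Main Proposition

**Proposition 2.** *Assume (T1).*

*(a) For all $u\in X$ with $f(u)<\infty$, we have $\langle u,V_t\rangle\le G\,(16Q_t+64\mathcal E_t+4\Delta(u))$.*

*(b) $\mathbb E_tv_t\le256\,G\,(Q_t+\mathcal E_t)$.*

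*(c) For all $u\in X$, we have $\mathrm{KL}(u\|z_{t+1})-\mathrm{KL}(u\|z_t)\le\eta\langle g_t,z_t-u\rangle+\eta^2v_t$.*

*(d) There is a random variable $W$ with $\mathbb EW\le\frac{2\log d}{\eta}+\eta\sum_t\mathbb Ev_t$ such that, simultaneously for all $u\in X$,*
$$\sum_t\langle\bar g_t,u-z_t\rangle\le W+\eta\sum_t\langle u,V_t\rangle .$$

*Proof.* We drop the index $t$ in parts (a) and (b).

**(a)** By (1) and (F2),
$$\operatorname{avg}_i\big(1/r(i)-1\big)^2\le4D(w,x).\tag{6}$$
Let $c_i=1/\hat r(i)-1\in(-1,1]$. Since $|1/\hat r(i)-1/r(i)|\le4|\hat r(i)-r(i)|$, we get $\operatorname{avg}_ic_i^2\le8D(w,x)+32\mathcal E$.

By the definition of $P_j$, we have $V(j)=\rho_j\operatorname{avg}_iB_{ij}c_i^2$. Using (F3), $c_i^2\le1$ and (2),
$$\langle u,V\rangle\le G\operatorname{avg}_i(Bu)_ic_i^2\le G\big(2\operatorname{avg}_ic_i^2+2D(u,w)\big)\le G\big(16D(w,x)+64\mathcal E+2\Gamma+4\Delta(u)\big).$$
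This proves (a). For $u=x$, the same line gives
$$\langle x,V\rangle\le G\,(16Q+64\mathcal E).\tag{7}$$

**(b)** We first bound $\sigma^2=\sum_jx_j(\rho_j-\mu)^2$. Let $\lambda=1/(8G)$ and $u^\pm_j=x_j(1\pm\lambda(\rho_j-\mu))$. Both points lie in $X$, and $\langle a_i,u^\pm\rangle=(1\pm\delta_i)\langle a_i,x\rangle$, where
$$\delta_i=\lambda\sum_j\frac{a_{ij}x_j}{\langle a_i,x\rangle}(\rho_j-\mu)\in\left[-\tfrac18,\tfrac18\right].$$
By Jensen's inequality and $R_j(x)\le2G$,
$$\operatorname{avg}_i\delta_i^2\le\lambda^2\sum_jx_jR_j(x)(\rho_j-\mu)^2\le2G\lambda^2\sigma^2 .$$
Since $\Delta(u^-)\ge0$,
$$\Delta(u^+)\le\Delta(u^+)+\Delta(u^-)=2\Delta(x)-\operatorname{avg}_i\log(1-\delta_i^2)\le2\Delta(x)+4G\lambda^2\sigma^2 .$$

The definition of $\Gamma$ gives $\mu+\lambda\sigma^2=\langle\rho,u^+\rangle\le1+\Gamma+\Delta(u^+)$. Equation (1) and $D(x,w)\ge0$ give $\mu\ge1-\Delta(x)$. Therefore
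$$(\lambda-4G\lambda^2)\,\sigma^2\le\Gamma+3\Delta(x).$$
As $\lambda-4G\lambda^2=1/(16G)$, this yields $\sigma^2\le48GQ$.

Finally, $z\le2x$ coordinatewise, so (7) gives
$$\mathbb E_tv\le4\langle x,V\rangle+4\sigma^2\le G\,(64Q+256\mathcal E+192Q)=256\,G\,(Q+\mathcal E).$$

**(c)** The left-hand side equals
$$\log\sum_jz_t(j)e^{\eta(g_t(j)-\mu_t)}-\eta\big(\langle g_t,u\rangle-\mu_t\big).$$
Each exponent has absolute value at most $2\gamma\le1$. Apply $e^s\le1+s+s^2$ and then $\log(1+s)\le s$.

**(d)** Let $\xi_t=\bar g_t-g_t$. We have $|\eta\xi_t(j)|\le1$, $\mathbb E_t\xi_t(j)=0$ and $\mathbb E_t\xi_t(j)^2\le V_t(j)$. Hence
$$\mathbb E_t\exp\big(\eta\xi_t(j)-\eta^2V_t(j)\big)\le1 .$$
Let $Z=\max_j\sum_t(\xi_t(j)-\eta V_t(j))$. Iterating the last inequality over $t$ and summing over $j$ gives $\mathbb Ee^{\eta Z}\le d$. Thus $\mathbb EZ\le\log d/\eta$.

Summing (c) and using $\mathrm{KL}(u\|z_0)\le\log d$ gives
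$$\sum_t\langle g_t,u-z_t\rangle\le\frac{\log d}{\eta}+\eta\sum_tv_t .$$
Moreover, $\sum_t\langle\xi_t,u\rangle\le Z+\eta\sum_t\langle u,V_t\rangle$ for every $u\in X$. The claim therefore holds with
$$W=\frac{\log d}{\eta}+\eta\sum_tv_t+Z-\sum_t\langle\xi_t,z_t\rangle,$$
because the last sum has mean zero. ∎

## C Proof of Lemma 1

**Effect of the tracking error.** Fix $t$ and $u\in X$ with $f(u)<\infty$, and drop the index $t$. Let $e_i=\hat r(i)-r(i)$ and
$$\kappa_i=\frac1{r(i)}-\frac1{\hat r(i)}=\frac{e_i}{r(i)\hat r(i)} .$$
By (T1), $|\kappa_i|\le4|e_i|$ and $\kappa_i\le2\theta/r(i)\le1/80$. Applying (F4) with $\lambda=40\kappa_i$ gives
$$\kappa_i\big((Bu)_i-1\big)\le\tfrac1{40}\ell\big((Bu)_i\big)+640e_i^2 .$$
Since $(Bz)_i=2r(i)-1$, we also have
$$\kappa_i\big(1-(Bz)_i\big)=\frac{2e_i}{\hat r(i)}\Big(\frac1{r(i)}-1\Big)\le\frac1{40}\Big(\frac1{r(i)}-1\Big)^2+160e_i^2 .$$
Add these two bounds and average over $i$. By (4), (6) and (2),
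$$\langle R(x)-\bar g,u-z\rangle\le\tfrac1{40}D(u,w)+\tfrac1{10}D(w,x)+800\mathcal E\le\tfrac1{20}\Delta(u)+\tfrac1{10}Q+800\mathcal E .$$

From $z=2x-w$ and (1),
$$\langle R(x),z\rangle-1=1-\langle R(x),w\rangle=\Delta(w)-\Delta(x)-D(w,x)=\Delta(w)-(Q-\Gamma).$$
Combining the last two displays and restoring the index,
$$\langle R(x_t),u\rangle-1+(Q_t-\Gamma)\le\Delta(w)+\langle\bar g_t,u-z_t\rangle+\tfrac1{20}\Delta(u)+\tfrac1{10}Q_t+800\mathcal E_t.\tag{8}$$

**Contraction.** Each $R_j$ is convex, so $R(w^+)\le\frac1m\sum_tR(x_t)$ coordinatewise. Average (8) over $t$ and apply parts (d) and (a) of Proposition 2. The total coefficient of $\Delta(u)$ on the right is $1/20+4\gamma\le1$. We may therefore move $\Delta(u)$ to the left and take the supremum over $u$. Taking expectations and using part (b),
$$\mathbb E\,\Gamma(w^+)+(\bar Q-\Gamma)\le\Delta(w)+\frac{2G\log d}{\gamma m}+\Big(\frac1{10}+272\gamma\Big)\bar Q+(800+320\gamma)\,\bar{\mathcal E}.$$

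Now insert (T2). The coefficient of $\bar Q$ becomes at most $\frac1{10}+(272+801\cdot7)\gamma<\frac15$. The additional term is at most $1602\,G/m\le G\log d/(\gamma m)$. Hence
$$\mathbb E\,\Gamma(w^+)+\tfrac45(\bar Q-\Gamma)\le\Delta(w)+\tfrac15\Gamma+\frac{3G\log d}{\gamma m}.$$
Convexity of $f$ gives $\bar Q-\Gamma\ge\mathbb E\,\Delta(w^+)$. Also, by (2),
$$\tfrac23\Phi(w)-\Delta(w)-\tfrac15\Gamma=\tfrac7{15}\big(\Gamma-\Delta(w)\big)\ge0 .$$
This proves the first claim.

**The largest gradient coordinate.** By (4) and (T1), we have $R_j(x_t)\le1.01\,\bar g_t(j)$ and $\langle\bar g_t,z_t\rangle\le2\langle\bar g_t,x_t\rangle\le2.02$. Apply Proposition 2(d) to each vertex of $X$ and use $V_t(j)\le G^2$. This gives
$$G(w^+)\le1.01\,\big(2.02+W/m+\gamma G\big).$$
Since $v_t\le4G^2$ and $m\ge8\log d/\gamma$, we have $\mathbb EW/m\le G/4+4\gamma G$. Thus $\mathbb E\,G(w^+)\le3+G/2$. ∎

## D Proof of Lemma 2

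Let $s\le\tau$. By (4), the inequality $\alpha\ge1+\log\alpha$ applied to $\alpha=r_s(i)/\hat r_\tau(i)$, and (F1),
$$\langle\bar g_\tau,x_\tau-x_s\rangle=\operatorname{avg}_i\frac{r_\tau(i)-r_s(i)}{\hat r_\tau(i)}\le\operatorname{avg}_i\ell\!\left(\frac{r_\tau(i)}{\hat r_\tau(i)}\right)+f(x_s)-f(x_\tau)\le4\mathcal E_\tau+\Delta(x_s).$$
The vector $z_\tau-z_s=2(x_\tau-x_s)$ is determined before $g_\tau$ is drawn. Summing Proposition 2(c) with $u=z_s$ and using (5), we obtain for all $s\le t<m$
$$\mathbb E\,h^2(z_s,z_t)\le2\eta(t-s)\,\mathbb E\,\Delta(x_s)+\sum_{\tau=s}^{t-1}\mathbb E\big[8\eta\mathcal E_\tau+\eta^2v_\tau\big].\tag{9}$$

The times with $k(t)=k$ are $t=k,3k,5k,\dots$. The term $t=k$ contributes at most $2$. For $t\ge3k$ and any integer $s\in[t-2k,t-k)$,
$$h^2(z_{t-k},z_t)\le2h^2(z_s,z_{t-k})+2h^2(z_s,z_t).$$
Apply (9) to both terms, whose time differences are at most $k$ and $2k$. Averaging over the $k$ choices of $s$ gives
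$$\mathbb E\,h^2(z_{t-k},z_t)\le\sum_{\tau=t-2k}^{t-1}\mathbb E\big[12\eta\Delta(x_\tau)+32\eta\mathcal E_\tau+4\eta^2v_\tau\big].$$
The windows $[t-2k,t)$ are disjoint. We have $\Delta(x_\tau)\le Q_\tau$, and Proposition 2(b) gives
$$4\eta^2\,\mathbb Ev_\tau\le1024\gamma\eta\,\mathbb E[Q_\tau+\mathcal E_\tau]\le\eta\,\mathbb E[Q_\tau+\mathcal E_\tau].$$
Summing over the windows proves the lemma. ∎

## E Proof of Lemma 3

**Property (T1).** In the guarded version, the interval in step 3 contains $r_t(i)$ and is contained in $\big[\frac{1-\theta}{1+\theta}r_t(i),\frac{1+\theta}{1-\theta}r_t(i)\big]$. Taking the maximum with $1/2$ can only move a number towards $r_t(i)\ge1/2$. This proves (T1).

Neither operation in step 3 increases the distance to $r_t(i)=(1+(Bz_t)_i)/2$. Hence
$$\mathcal E_t\le\tfrac14\operatorname{avg}_i(y_t-Bz_t)_i^2.\tag{10}$$

**Property (T2).** For $t\ge1$, let $\zeta_t$ be the output of $\mathrm{Est}$ in step 1 minus $B(z_t-z_{t-k(t)})$. It has mean zero conditional on everything before that call. By (3) and (5),
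$$\mathbb E\operatorname{avg}_i\zeta_t(i)^2\le\frac{2G}{k(t)L}\,\mathbb E\,h^2(z_{t-k(t)},z_t).$$

The error $y_\tau-Bz_\tau$ is the sum of $\zeta_t$ over the positive elements of the deterministic chain $\tau\to\tau-k(\tau)\to\dots\to0$. These summands are martingale differences, so their second moments add. A given $t$ lies on the chain of exactly $k(t)$ times, namely $\tau=t,\dots,t+k(t)-1$.

There are $L$ possible values of $k(t)$. By (10) and Lemma 2,
$$m\bar{\mathcal E}\le\frac G{2L}\sum_{t=1}^{m-1}\mathbb E\,h^2(z_{t-k(t)},z_t)\le G+\gamma m\,\big(6.5\,\bar Q+16.5\,\bar{\mathcal E}\big).$$
Since $16.5\gamma<10^{-3}$, rearranging gives (T2).

**Time.** The setup and the computation of $y_0$ take $O(N)$ time. Step $t\ge1$ takes expected time $O(d+nG(k(t)L+M))$, and step $0$ takes $O(d+nGM)$. The claim follows from $\sum_{t=1}^{m-1}k(t)=mL/2$. ∎

## F Proof of Theorem 1

**Warm start.** We recall the known argument for averaged EM (Lin et al., 2021; Zhao, 2023). The EM iterates are positive and remain in $X$. Hence
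$$\sum_{t<T_0}\log R_j(x^t)=\log\big(d\,x^{T_0}_j\big)\le\log d .$$
The function $\log R_j$ is convex, because it is a log-sum-exp of convex functions. The first snapshot therefore has $G(w)\le d^{1/T_0}\le2$. By (2), it also has $\Phi(w)\le9/5$. This phase takes $O(N\log d)$ time.

**Error of the guarded run.** Consider Algorithm 2 with the guarded tracker. All snapshots are positive. By Lemmas 1 and 3 and induction, every snapshot satisfies $\mathbb E\,G(w)\le6$. Each outer-loop of stage $q$ thus satisfies
$$\mathbb E\,\Phi(w^+)\le\tfrac23\,\mathbb E\,\Phi(w)+\tfrac94\,2^{-q}.$$

Let $\phi_q$ be the expectation of $\Phi$ at the end of stage $q$. We claim that $\phi_q\le12\cdot2^{-q}$. This holds for $q=0$. If it holds for $q-1$, then
$$\phi_q\le\tfrac8{27}\phi_{q-1}+\tfrac{19}9\cdot\tfrac94\,2^{-q}\le\Big(\tfrac{64}9+\tfrac{19}4\Big)2^{-q}\le12\cdot2^{-q}.$$
Hence $\phi_I\le\epsilon/10$. Since $\Delta\le\Phi$, Markov's inequality shows that the output has error above $\epsilon$ with probability at most $1/10$.

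**Time of the guarded run.** There are $3I$ outer-loops and $T\le6\cdot2^Im_0=O(\log d/\epsilon)$ inner steps. Both $L$ and $M$ are $O(\log(nd/\epsilon))$. By Lemma 3 and $\mathbb E\,G(w)\le6$, the expected time satisfies the bound in the theorem. The time exceeds ten times its expectation with probability at most $1/10$.

**Removing the guard.** Run the actual and guarded algorithms with the same randomness. They agree until the guard is first active.

Conditional on the past, and before the guard is applied, $M\tilde r_t(i)$ is a Poisson variable with mean $Mr_t(i)\ge M/2$. By the Chernoff bound, the guard is active at a given pair $(t,i)$ with probability at most
$$2\exp(-\theta^2M/6)=\frac1{10nT}.$$
A union bound over all rows and inner steps shows that the two runs differ with probability at most $1/10$. The three failure probabilities sum to at most $3/10$.

**Amplification.** Make $O(\log(2/\delta))$ independent runs, stopping each at the time bound. Among the completed runs, return the output with the smallest value of $f$. Each evaluation of $f$ takes $O(N)$ time. ∎

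## G Proof of Proposition 1

Let the *base* matrix have first column equal to $1$ and all other entries equal to $1/2$. On this matrix, $f^*=0$ and $f(x)\ge(1-x_1)/2$. A successful output therefore has $\sum_{j\ge2}x_j\le2/n$. In particular, at most $32$ indices $j\ge2$ satisfy $x_j\ge1/(16n)$.

For a row $i$ and a column $j\ge2$, let the *planted* matrix be the base matrix with entry $(i,j)$ replaced by $16n$. Consider the point with mass $1/n$ on coordinate $j$ and the rest on coordinate $1$. It gives likelihood at least $16$ to row $i$ and $1-1/(2n)$ to every other row. Thus $nf^*\le1-\log16$. Every $x\in X$ satisfies $nf(x)\ge-\log(1+16nx_j)$. Success on the planted matrix therefore requires $1+16nx_j\ge16/e^2>2$, and so $x_j\ge1/(16n)$.

Suppose the algorithm reads at most $K$ entries, and choose $(i,j)$ uniformly at random. Run the algorithm on the base and planted matrices with the same randomness. It can succeed on the planted matrix only if the base run does one of three things: it reads $(i,j)$, it fails, or it succeeds with $x_j\ge1/(16n)$. Therefore
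$$\frac23\le\frac K{n(d-1)}+\frac13+\frac{32}{d-1}.$$
For $d\ge193$, this gives $K\ge n(d-1)/6$. ∎
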